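\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,parskip,algorithm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{model}{Model}
\newtheorem{construction}{Construction}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\Cal}{\mathrm{Cal}}
\newcommand{\Bern}{\mathsf{Bern}}
\newcommand{\Tcal}{T^{\mathrm{cal}}}
\newcommand{\Trec}{T^{\mathrm{rec}}}

\title{A Phase Transition in Online Calibration and Recalibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recalibrating an online predictor to $\ell_1$ calibration error $\eps$ and excess loss $\eps^2$ takes $\Theta(\eps^{-3})$ rounds \cite{HTY26}, polynomially more than calibration alone. We determine the norms $\ell_r$ in which this gap exists. The answer comes from a sharp phase transition in the classical calibration game of \cite{FV98}: the minimax cumulative $\ell_r$ calibration error over $T$ rounds is $\Theta(\log T)$ for every $r\ge3$, and is polynomial in $T$ for every $r<3$. The best previous upper bound for $r\ge2$ was $\widetilde O(T^{1/(r+1)})$, and no polynomial lower bound was known for $r\ge2.39$. For the squared calibration score ($r=2$) we improve the known bounds on both sides, to $\Omega(T^{1/5})$ and $O(T^{1/3-c})$ for a constant $c>0$.

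We also show that $(\eps,\eps^2)$-recalibration takes $\Theta(\eps^{-3})$ rounds for every $r<3$, which closes the logarithmic gap in \cite{HTY26} at $r=2$, and $\Theta(\eps^{-r}\log\frac1\eps)$ rounds for every $r>3$. Recalibration is polynomially harder than calibration if and only if $r<3$.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

An online forecaster announces a probability $p_t\in[0,1]$ in each round $t\in[T]$ and then sees a label $y_t\in\{0,1\}$. Its forecasts are calibrated \cite{Daw82,FV98} if each announced value matches the frequency of ones among the rounds in which it was announced. For a value $z$, define its \emph{count} and \emph{residual} after round $t$ by
\[
n_t(z):=|\{s\le t: p_s=z\}|,\qquad S_t(z):=\sum_{s\le t:\,p_s=z}(y_s-z).
\]
We call $|S_t(z)|/n_t(z)$ the \emph{bias} of $z$, and write $Z_t$ for the set of values with $n_t(z)\ge1$.

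\begin{definition}[Calibration error]\label{def:cal}
For $r\ge1$, the cumulative and normalized $\ell_r$ calibration errors are
\[
\Cal_r(t):=\sum_{z\in Z_t}n_t(z)\left|\frac{S_t(z)}{n_t(z)}\right|^r,
\qquad
\calK_r:=\left(\frac{\Cal_r(T)}{T}\right)^{1/r}.
\]
\end{definition}

The case $r=1$ is the expected calibration error, and $r=2$ is the calibration term of the Brier score. Larger $r$ gives stronger control of badly biased forecasts, since at most $\Cal_r(T)/\alpha^r$ rounds use a value whose bias is $\alpha$ or more.

In recalibration \cite{KE17,OKS24}, the forecaster also receives the predictions of an existing model, and must become calibrated while keeping that model's accuracy. We use the formulation of \cite{HTY26}.

\begin{model}[Hinted sequential prediction]\label{model}
The horizon $T$ is known. In round $t$, nature uses the history to choose a hint $q_t\in[0,1]$ and a label $y_t\in\{0,1\}$. The learner sees $q_t$, makes a possibly random prediction $p_t\in[0,1]$, and then sees $y_t$.
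\end{model}

\begin{definition}[Recalibration]\label{def:recal}
A learner is \emph{$\alpha$-$\calK_r$-calibrated} if $\E[\calK_r]\le\alpha$ against every strategy of nature. It is \emph{$(\alpha,\beta)$-$\calK_r$-recalibrated} under a loss $\ell$ if it also guarantees $\E[\frac1T\sum_{t}(\ell(p_t,y_t)-\ell(q_t,y_t))]\le\beta$.
\end{definition}

Hu, Tian and Yang \cite{HTY26} proved that $(\eps,\eps^2)$-$\calK_1$-recalibration under the squared loss takes $\Theta(\eps^{-3})$ rounds. Since $\calK_1$-calibration needs only $\eps^{-3+\Omega(1)}$ rounds \cite{DDF25}, preserving a hint has a polynomial price. They obtained the same recalibration rate for $\calK_2$ up to a logarithm, but there no separation was known, because no $\calK_2$-calibration algorithm beat $\eps^{-3}$. We ask in which norms the price has to be paid. Answering this requires new bounds for calibration itself.

\subsection{Our results}

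Let $V_r(T)$ be the minimax value of $\E[\Cal_r(T)]$. Hints play no role in this quantity. Our main result locates the point at which it stops being polynomial, and determines it up to constant factors from that point on.

\begin{theorem}[Informal, see Theorems~\ref{thm:cubic}, \ref{thm:subcubic} and~\ref{thm:lb}]\label{thm:main}
For every $r\ge3$, we have $V_r(T)=\Theta(\log T)$, and one efficient algorithm attains this rate for all such $r$. For every $1\le r<3$, we have $V_r(T)=\Omega(T^{(3-r)/(r+4)})$. Moreover, $V_2(T)=\Omega(T^{1/5})$, and there is an absolute constant $c>0$ such that $V_r(T)=O(T^{(3-r)/(3+c)})$ for $2\le r<3$.
\end{theorem}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lccc}
\toprule
\textbf{Work} & $r=2$ & $2<r<3$ & $r\ge3$\\
\midrule
\cite{FH23,HLSS25} & $\widetilde O(T^{1/3})$ & $\widetilde O(T^{1/(r+1)})$ & $\widetilde O(T^{1/(r+1)})$\\
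\cite{Noa26} and H\"older & $\Omega(T^{0.16})$ & $\Omega(T^{1-0.42r})$ & vacuous\\
\midrule
Theorems~\ref{thm:cubic}, \ref{thm:subcubic} & $O(T^{1/(3+c)})$ & $O(T^{(3-r)/(3+c)})$ & $O(\log T)$\\
Theorem~\ref{thm:lb} & $\Omega(T^{1/5})$ & $\Omega(T^{(3-r)/(r+4)})$ & $\Omega(\log T)$\\
\bottomrule
\end{tabular}
\caption{Bounds on the minimax calibration error $V_r(T)$.}\label{tab:V}
\end{table}

Table~\ref{tab:V} compares these bounds with earlier ones. To our knowledge, $V_r(T)$ was not previously known up to constant factors for any $r$. The bound at $r=3$ has a direct reading: for all $\alpha$ at once, only $O(\alpha^{-3}\log T)$ forecasts have bias $\alpha$ or more. The threshold cannot be found from the $\ell_1$ theory. Indeed $V_1(T)=T^{\gamma^*+o(1)}$ with $0.58008<\gamma^*<0.60791$ \cite{Noa26}, so H\"older's inequality gives no polynomial lower bound for $r\ge2.56$, whatever the value of $\gamma^*$.

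Our second result compares the two problems. Let $\Tcal_r(\eps)$ be the least horizon from which $\eps$-$\calK_r$-calibration is always achievable. Define $\Trec_r(\eps)$ likewise for $(\eps,\eps^2)$-$\calK_r$-recalibration under the squared loss.

\begin{theorem}[Informal, see Theorem~\ref{thm:recal} and Corollary~\ref{cor:horizons}]\label{thm:price}
The horizons satisfy the bounds in Table~\ref{tab:T}. In particular, $\Trec_r(\eps)/\Tcal_r(\eps)$ grows polynomially in $\frac1\eps$ if and only if $r<3$.
\end{theorem}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcc}
\toprule
\textbf{Norm} & $\Tcal_r(\eps)$ & $\Trec_r(\eps)$\\
\midrule
$1\le r<3$ & $O(\eps^{-3+c_r})$, with $c_r>0$ & $\Theta(\eps^{-3})$\\
$r=3$ & $\Theta(\eps^{-3}\log\frac1\eps)$ & $\Omega(\eps^{-3}\log\frac1\eps)$ and $O(\eps^{-3}\log^2\frac1\eps)$\\
$r>3$ & $\Theta(\eps^{-r}\log\frac1\eps)$ & $\Theta(\eps^{-r}\log\frac1\eps)$\\
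\bottomrule
\end{tabular}
\caption{Rounds needed for calibration and recalibration. The case $r=1$ is due to \cite{DDF25,HTY26}, and the $\Omega(\eps^{-3})$ bound for $r<3$ is inherited from \cite{HTY26}.}\label{tab:T}
\end{table}

The recalibration upper bounds hold for every Lipschitz proper loss. We do not determine the exponent of $V_r(T)$ for $r<3$, and a logarithmic gap remains for recalibration at $r=3$. Theorems~\ref{thm:recal} and~\ref{thm:subcubic} use the minimax theorem and come with no efficient implementation.

\subsection{Technical overview}

\textbf{Why the threshold is three.} A value that has been used $\alpha^{-2}$ times typically has bias $\alpha$ from sampling noise alone, and contributes $\alpha^{r-2}$ to $\Cal_r$. The learner can dilute this bias using later rounds whose label mean is well within distance $\alpha$ of the value. So about $\frac1\alpha$ such values can be left undiluted at once, for a total of $\alpha^{r-3}$. This diverges as $\alpha\to0$ exactly when $r<3$.

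\textbf{The lower bound.} Nature raises the label mean in steps. At each step it waits until the learner has made enough predictions in a narrow random window around the mean. With constant probability the window then has a positive residual, which later rounds cannot cancel because their means are higher. The learner could defend itself by giving the window a negative residual in advance, but it cannot afford this for every possible window. In the sign-preservation game of \cite{QV21}, the learner chooses the sign of each error. Here noise chooses it, and a constant fraction of the errors survive.

\textbf{The upper bound at $r=3$.} Keeping rarely used values far apart gives error $O(\log^2T)$. There are $\log T$ scales $\alpha$, and at each one nature can gain a factor $\log T$ by retrying until it sees a large deviation. To remove a logarithm, we allow a new value only where no existing value could be repaired or diluted. Fix a point $x$, and consider the values to its left whose positive bias reaches well past $x$. Most of that bias must have arisen after the last new value to the left of $x$ was introduced. One union bound over that time then handles all scales together.

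\textbf{Recalibration and the separation.} For recalibration we round the label mean to a nearby value, with a tolerance that shrinks as the value is used. For $r<3$, a tolerance that is slightly smaller than the sampling noise makes all sums over scales geometric, which removes the logarithm. Without a hint to preserve, we can add the error cancellation of \cite{DDF25} and gain a polynomial factor.

\subsection{Related work}

\textbf{Online calibration.} The classical bounds $\Omega(\sqrt T)$ and $O(T^{2/3})$ on $V_1$ \cite{FV98} were improved by \cite{QV21,DDF25,DF26}, and \cite{Noa26} characterized the exponent through the sign-preservation game. Our lower bound follows \cite{QV21} in moving the mean so that errors cannot be cancelled, and in ending with constant labels. Section~\ref{sec:subcubic} adapts the reduction of \cite{DDF25} and uses their bound on the game as a black box. For $r=2$, the rate $\widetilde O(T^{1/3})$ appears in \cite{FH23,LSS25}. The closest earlier result for $r>2$ is the $\widetilde O(T^{1/(r+1)})$ bound of \cite{HLSS25}, which uses a fixed grid and also covers swap multicalibration.

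\textbf{Recalibration.} The problem was introduced in \cite{KE17}, and faster algorithms were given in \cite{OKS24,HTY26}. From \cite{HTY26} we use a quadratic bound on excess loss and the $\Omega(\eps^{-3})$ lower bound, whose instance comes from \cite{CLNR26}.

\textbf{Adaptive discretization.} Introducing a value only outside the confidence intervals of the existing ones is the zooming idea from metric bandits \cite{KSU08}. Adaptive grids were used for multicalibration in \cite{HMRZ26}, to benefit from easy instances. Choosing forecasts so that a potential cannot grow is defensive forecasting \cite{VTS05}.

\section{Preliminaries}\label{sec:prelims}

\textbf{Notation.} We assume $T\ge3$ and write $a_+:=\max\{a,0\}$. Hidden constants may depend on $r$. A value is \emph{opened} in the round in which it is first predicted. As $r$ grows, $\Cal_r$ is nonincreasing and $\calK_r$ is nondecreasing. The function $(n,S)\mapsto|S|^r/n^{r-1}$ is convex and homogeneous of degree one, hence subadditive. One round therefore increases $\Cal_r$ by at most $1$.

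We use Hoeffding's lemma, $\E[e^{u(y-\mu)}]\le e^{u^2/8}$ for $y\sim\Bern(\mu)$. We also use Ville's inequality: a nonnegative supermartingale ever exceeds $\frac1\delta$ times its initial value with probability at most $\delta$.

\textbf{Proper losses.} A loss $\ell$ is \emph{proper} if, for each $\mu$, the choice $p=\mu$ minimizes $\E_{y\sim\Bern(\mu)}[\ell(p,y)]$. It is \emph{$L$-Lipschitz}, for $L\ge1$, if $\ell(\cdot,0)$ and $\ell(\cdot,1)$ are. For such a loss, Section 7.1 of \cite{HTY26} gives a function $f(p,q)\in[-1,1]$ with
\begin{equation}\label{eq:audit}
\ell(p,y)-\ell(q,y)\le L\left(2f(p,q)(p-y)-f(p,q)^2\right)\quad\text{for all }p,q,y.
\end{equation}

\textbf{Informed rules.} An \emph{informed rule} is told the conditional mean $\mu_t$ of $y_t$ given everything observed before it. It chooses $p_t$ from a fixed finite set, as a function of $\mu_1,\dots,\mu_t$. The next lemma is Hart's minimax argument \cite{Har22}, extended to two objectives.

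\begin{lemma}\label{lem:minimax}
Suppose an informed rule has $\E[\Cal_r(T)]\le A$ and $\E[\sum_t(p_t-\mu_t)^2]\le D$ for every label process, where $A>0$. Then for every $L$-Lipschitz proper loss, some learner in Model~\ref{model} guarantees
\[
\E[\Cal_r(T)]\le2A,\qquad \E\Big[\sum_{t}\big(\ell(p_t,y_t)-\ell(q_t,y_t)\big)\Big]\le4L(D+1).
\]
\end{lemma}
\begin{proof}
Round each hint to a multiple of $\frac1T$, which changes the total excess loss by at most $L$. Let $R$ be the total excess loss against the rounded hints. Consider the finite zero-sum game in which the learner predicts from the rule's finite set and pays
\[
\frac{\Cal_r(T)}{A}+\frac{R_+}{L(2D+1)}.
\]
Against a fixed mixed strategy of nature, the learner can compute $\mu_t$ from the history and $q_t$, and follow the rule. Let $f_t:=f(p_t,q_t)$. By \eqref{eq:audit} and $2f_t(p_t-\mu_t)\le2(p_t-\mu_t)^2+\frac12f_t^2$,
\[
R\le2L\sum_t(p_t-\mu_t)^2+LX,\qquad X:=\sum_t\left(2f_t(\mu_t-y_t)-\tfrac12f_t^2\right).
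\]
Hoeffding's lemma gives $\E[X_+]\le\E[e^X]\le1$, so the expected payment is at most $2$. By the minimax theorem, one randomized learner pays at most $2$ in expectation against every strategy of nature. Both terms of the payment are nonnegative, so each has expectation at most $2$.
\end{proof}

For an informed rule, let $M(z):=\sum_{t:\,p_t=z}(y_t-\mu_t)$ be the noise in $S_T(z)$.

\begin{lemma}\label{lem:noise}
Every informed rule satisfies the following.
\begin{enumerate}
\item With probability at least $1-2T^{-2}$, we have $|M(z)|\le\sqrt{2n_T(z)\log T}$ for all $z$.
\item Suppose the rule always uses at most $N$ values, of which at most $k\le N$ have $n_T(z)\in(\frac n2,n]$. Then the expected sum of $|M(z)|^r/n_T(z)^{r-1}$ over these values is $O(kn^{1-r/2}\log^{r/2}\frac{eN}k)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\sqrt n\,X_{i,n}$ be the largest absolute noise of the $i^{\text{th}}$ value opened during its first $n$ uses, or $0$ if there is no such value. Whether round $t$ uses this value is known before $y_t$. Hoeffding's lemma and Ville's inequality thus give $\Pr[X_{i,n}\ge u]\le2e^{-2u^2}$. A union bound over $i,n\le T$ proves the first claim.

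For the second, let $u^2=\log\frac{eN}k$. The sum of $X_{i,n}^r$ over at most $k$ indices is bounded by $ku^r+\sum_{i\le N}X_{i,n}^r\mathbb I_{X_{i,n}>u}$. By Cauchy--Schwarz, each term of the last sum has expectation $O(e^{-u^2})=O(\frac kN)$.
\end{proof}

\section{$\calK_3$ Calibration}\label{sec:cubic}

In this section, we give an algorithm with $\Cal_3=O(\log T)$. Section~\ref{ssec:accept} describes when a value can safely be reused, Section~\ref{ssec:alg} states the algorithm, and Section~\ref{ssec:cubic} bounds its error.

\subsection{Acceptance rule}\label{ssec:accept}

\begin{definition}[Acceptance]\label{def:accept}
A value $z$ with current count $n\ge1$ and residual $S$ \emph{accepts} $\mu\in[0,1]$ if
\begin{equation}\label{eq:accept}
S(\mu-z)\le1+\frac{S^2}{4n}.
\end{equation}
A point of $[0,1]$ is \emph{free} if no value opened so far accepts it.
\end{definition}

The free points form an interval, since \eqref{eq:accept} is linear in $\mu$. Also $1+\frac{S^2}{4n}\ge\frac{|S|}{\sqrt n}$, so $z$ accepts every point within distance $n^{-1/2}$. Counts never decrease. Hence if values are opened only at free points, then at all times
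\begin{equation}\label{eq:sep}
|z-z'|>\max\{n_t(z),n_t(z')\}^{-1/2}\quad\text{for all distinct }z,z'\in Z_t.
\end{equation}

\begin{lemma}\label{lem:step}
For $\sigma\in\{\pm1\}$, let $\Psi_\sigma(n,S):=n^{-3}\exp((\sigma S)_+^2/n)$. If $z$ has count $n$ and residual $S$ and accepts $\mu$, then
\[
\E_{y\sim\Bern(\mu)}\left[\Psi_\sigma(n+1,S+y-z)\right]\le\Psi_\sigma(n,S).
\]
\end{lemma}
\begin{proof}
Let $a:=(\sigma S)_+$, $\lambda:=a^2/n$ and $X:=\sigma(y-z)$. Since $|X|\le1$,
\[
\lambda':=\frac{(\sigma S+X)_+^2}{n+1}\le\frac{(a+X)^2}{n+1}\le\lambda+\frac{2aX+1-\lambda}{n+1}.
\]
We have $a\,\E[X]\le1+\frac\lambda4$. This is \eqref{eq:accept} if $a>0$, and is trivial if $a=0$. By Hoeffding's lemma,
\[
\log\E[e^{\lambda'}]\le\lambda+\frac{3-\lambda/2}{n+1}+\frac{a^2}{2(n+1)^2}\le\lambda+\frac3{n+1}\le\lambda+3\log\frac{n+1}n.\qedhere
\]
\end{proof}

\subsection{Algorithm}\label{ssec:alg}

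Write $\lambda_t^\sigma(z):=(\sigma S_t(z))_+^2/n_t(z)$ and $\mathcal X:=\{0,\frac1T,\dots,1\}$. A \emph{test} is a triple $\theta=(\sigma,x,s)\in\{\pm1\}\times\mathcal X\times[T]$. From round $s$ on, it monitors the values that lie on one side of $x$ and are already open. Formally, let
\[
D_z:=\sigma(x-z),\qquad A_\theta:=\{z\in Z_s: D_z\ge\tfrac1T\},\qquad v_z:=n_s(z)D_z^2 .
\]
For $t\ge s$ and $z\in A_\theta$, define
\begin{equation}\label{eq:potential}
W_t^\theta(z):=\frac{\exp(\lambda_t^\sigma(z)-32v_z)}{(n_t(z)D_z^2)^3},
\qquad
P_t^\theta:=\prod_{z\in A_\theta}\frac{1+W_t^\theta(z)}{1+W_s^\theta(z)}.
\end{equation}
For $t<s$, let $P_t^\theta:=1$. Our potential is $P_t:=\sum_\theta P_t^\theta$, so $P_0=2T(T+1)$. Let $P_t(z,y)$ denote the value $P_t$ would take if $(p_t,y_t)=(z,y)$.

\begin{algorithm}[ht]
\caption{Round $t$ of the $\calK_3$ forecaster}\label{alg}
\begin{enumerate}
\item If there is a free point, predict any free point.
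\item Otherwise, sample $p_t$ from a distribution $\mathbf a$ on $Z_{t-1}$ such that
\[
\sum_{z\in Z_{t-1}}\mathbf a_zP_t(z,y)\le P_{t-1}\quad\text{for both }y\in\{0,1\}.
\]
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:super}
The distribution in Algorithm~\ref{alg} exists, and $P_t$ is a supermartingale against every strategy of nature.
\end{lemma}
\begin{proof}
Tests with $s\ge t$ have $P_t^\theta=P_{t-1}^\theta=1$. Tests with $s<t$ involve only values in $Z_{t-1}$. A free point is not in $Z_{t-1}$, so predicting it leaves the potential unchanged.

If no point is free, then each $\mu\in[0,1]$ is accepted by some $z\in Z_{t-1}$. Predicting $z$ changes at most one factor of each $P^\theta$, and $W^\theta(z)$ is a fixed positive multiple of $\Psi_\sigma(n(z),S(z))$. Lemma~\ref{lem:step} gives $\E_{y\sim\Bern(\mu)}[P_t(z,y)]\le P_{t-1}$. The minimax theorem for the matrix $P_t(z,y)$ now provides $\mathbf a$. Since $y_t$ is fixed before $p_t$ is sampled, $P_t$ is a supermartingale.
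\end{proof}

Finding $\mathbf a$ is a linear program with two payoff constraints. Each round thus takes $\mathrm{poly}(T)$ arithmetic operations and evaluations of $\exp$.

\subsection{Main result}\label{ssec:cubic}

We first bound the denominator in \eqref{eq:potential} for a test that starts when one of its values is opened.

\begin{lemma}\label{lem:start}
Let $\theta=(\sigma,x,s)$, and suppose round $s$ opens a value $w\in A_\theta$. Then
\[
\sum_{z\in A_\theta}\log(1+W_s^\theta(z))=O(\log T).
\]
\end{lemma}
\begin{proof}
All counts and residuals in this proof are taken after round $s$. We claim that $\lambda_s^\sigma(z)\le1+16v_z$ for every $z\in A_\theta$. This is clear if $z=w$ or $\sigma S(z)\le0$. Otherwise $z$ did not accept $w$, so \eqref{eq:accept} gives
\[
\frac{|S(z)|}{4n(z)}<\sigma(w-z)\le\sigma(x-z)=D_z,
\]
and the claim follows by squaring. Using $1+ab\le(1+a)\max\{1,b\}$ for $a,b\ge0$, we obtain
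\begin{equation}\label{eq:twoterms}
\log(1+W_s^\theta(z))\le\log\left(1+e^{1-16v_z}v_z^{-3}\right)\le e^{1-16v_z}+3\left(\log\tfrac1{v_z}\right)_+.
\end{equation}

For the first term, fix $d>0$ and an integer $k\ge1$. Values with $D_z\in(\frac d2,d]$ and $v_z\le k$ have count at most $4k/d^2$. By \eqref{eq:sep} they are more than $d/(2\sqrt k)$ apart, so there are at most $1+\sqrt k$ of them. Summing over $k$, the range $(\frac d2,d]$ contributes $O(1)$. Since $D_z\in[\frac1T,1]$, there are $O(\log T)$ dyadic ranges.

For the second term, give each $z$ with $v_z<1$ the interval $U_z:=(D_z,n(z)^{-1/2})\subseteq[\frac1T,1]$. These intervals are disjoint. Indeed, $z$ and $z'$ lie on the same side of $x$, so a common point $u$ would give $|z-z'|<u<\max\{n(z),n(z')\}^{-1/2}$, contrary to \eqref{eq:sep}. Therefore
\[
\sum_{z:\,v_z<1}\log\frac1{v_z}=2\sum_{z:\,v_z<1}\int_{U_z}\frac{du}u\le2\log T.\qedhere
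\]
\end{proof}

\begin{theorem}\label{thm:cubic}
For every $\delta\in(0,1)$ and every strategy of nature, with probability at least $1-\delta$, Algorithm~\ref{alg} has $\Cal_3(t)=O(\log\frac T\delta)$ for all $t\le T$. Consequently, $V_r(T)=O(\log T)$ for all $r\ge3$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:super} and Ville's inequality, with probability at least $1-\delta$ we have $P_t\le2T(T+1)/\delta$ for all $t$. Assume this, fix $t$, and let $b_z:=S_t(z)/n_t(z)$. For $\sigma\in\{\pm1\}$ and $x\in\mathcal X$, define
\[
F(\sigma,x):=\sum_{z\in Z_t:\ \frac1T\le\sigma(x-z)\le\frac{\sigma b_z}8}n_t(z)b_z^2 .
\]
We show that $F(\sigma,x)=O(\log\frac T\delta)$. If the sum is nonempty, let $s\le t$ be the last round that opened a value $w$ with $\sigma(x-w)\ge\frac1T$, and let $\theta=(\sigma,x,s)$. Every $z$ in the sum belongs to $A_\theta$. It also satisfies
\[
\lambda:=\lambda_t^\sigma(z)=n_t(z)b_z^2\ge64\,n_t(z)D_z^2\ge64v_z .
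\]
Hence $W_t^\theta(z)\ge e^{\lambda/2}(64/\lambda)^3\ge e^{\lambda/4}$, where we used $e^{\lambda/12}\ge\lambda/64$. By Lemma~\ref{lem:start},
\[
\frac{F(\sigma,x)}4\le\sum_{z\in A_\theta}\log(1+W_t^\theta(z))
=\log P_t^\theta+\sum_{z\in A_\theta}\log(1+W_s^\theta(z))=O\left(\log\frac T\delta\right).
\]
Finally, $z+b_z\in[0,1]$, so each $z$ appears in $F(\sigma,x)$ for at least $\frac{T|b_z|}8-2$ pairs $(\sigma,x)$. As $\sum_zn_t(z)b_z^2\le T$,
\[
\frac T8\,\Cal_3(t)-2T\le\sum_{\sigma,x}F(\sigma,x)=O\left(T\log\frac T\delta\right).
\]
This proves the first claim. The algorithm does not depend on $\delta$, so integrating the tail bound gives $\E[\Cal_3(T)]=O(\log T)$. For $r\ge3$ we have $\Cal_r\le\Cal_3$.
\end{proof}

\section{Recalibration}\label{sec:recal}

Algorithm~\ref{alg} may predict far from the label mean in order to cancel a residual, which would be too costly in excess loss. In this section, we use an informed rule that stays close to the mean.

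\subsection{Zooming rule}

Let $\rho:[1,\infty)\to[\frac1T,\infty)$ be nonincreasing, with $\sqrt n\rho(n)$ nondecreasing. Let $w_t$ be the multiple of $\frac1T$ nearest to $\mu_t$. The \emph{zooming rule} predicts the smallest $z\in Z_{t-1}$ with $|w_t-z|\le\rho(n_{t-1}(z))$. If there is none, it opens $w_t$.

\begin{lemma}\label{lem:zoom}
Under the zooming rule, at most $1+1/\rho(n)$ values have final count at most $n$. The $k^{\text{th}}$ use of any value has $|p_t-\mu_t|\le3\rho(k)$. A value with final count $n$ has $|S_T(z)-M(z)|\le6n\rho(n)$.
\end{lemma}
\begin{proof}
Take two values with final counts at most $n$. When the later one was opened, it was more than $\rho(n)$ from the earlier one. This proves the first claim. For the second, the distance is at most $\frac1T$ if $k=1$, and otherwise at most $\rho(k-1)+\frac1T\le(\sqrt2+1)\rho(k)$. The third follows by summing $3\rho(k)\le3\sqrt{n/k}\,\rho(n)$ over $k\le n$.
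\end{proof}

\subsection{Main result}

\begin{theorem}\label{thm:recal}
Let $\ell$ be an $L$-Lipschitz proper loss and let $\eps\in(0,\frac12)$. Some learner is $(\eps,\eps^2)$-$\calK_r$-recalibrated under $\ell$ whenever
\[
T\ge
\begin{cases}
C_rL^{3/2}\eps^{-3}&\text{if }1\le r<3,\\
C_L\,\eps^{-3}\log^2\frac1\eps&\text{if }r=3,\\
C_{r,L}\,\eps^{-r}\log\frac1\eps&\text{if }r>3,
\end{cases}
\]
where each constant depends only on its subscripts.
\end{theorem}
\begin{proof}
First let $r<3$. Put $N:=T^{1/3}$ and run the zooming rule with
\[
\rho(n):=\frac1N\max\left\{1,\left(\frac{N^2}n\right)^{r/6}\right\}.
\]
For $1\le n\le N^2$ we have $\rho(n)\le n^{-1/2}\le1$. By Lemma~\ref{lem:zoom}, at most $2N$ values are used. For $j\in\mathbb Z$, the number of values with final count in $(2^{j-1}N^2,2^jN^2]$ is at most $k_j$, where
\[
k_j:=2N\,2^{jr/6}\ \text{ for }j\le0,\qquad k_j:=2N\,2^{-j}\ \text{ for }j>0.
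\]
The first bound is Lemma~\ref{lem:zoom}, and the second holds because the counts sum to $N^3$. A value with final count $n$ has $|S_T(z)|\le|M(z)|+6\sqrt n+6n/N$. The second part of Lemma~\ref{lem:noise} therefore gives
\[
\E[\Cal_r(T)]=O\Big(\frac T{N^r}+\sum_{j\in\mathbb Z}k_j(2^jN^2)^{1-r/2}(1+|j|)^{r/2}\Big)=O(N^{3-r}).
\]
The series converges because, up to the polynomial factor, its terms decay as $2^{-|j|(1-r/3)}$ for $j\le0$ and as $2^{-jr/2}$ for $j>0$. Next, $\sum_{k\le N^2}\rho(k)^2\le(1-\frac r3)^{-1}$, so
\[
\sum_t(p_t-\mu_t)^2=O(N+T/N^2)=O(N).
\]
By Lemma~\ref{lem:minimax} and Jensen's inequality, some learner has $\E[\calK_r]=O(T^{-1/3})$ and expected average excess loss $O(LT^{-2/3})$. This proves the first case.

Now let $r\ge3$. Put $\Lambda:=\log T$ and $h:=c\eps/\sqrt L$, for a small $c>0$ depending on $r$. Run the zooming rule with $\rho(n):=\max\{h,\sqrt{\Lambda/n}\}$. On the event in the first part of Lemma~\ref{lem:noise}, a value with final count $n$ has bias at most $8\rho(n)$. The complementary event contributes $O(1)$ to $\E[\Cal_r(T)]$.

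At most two values have count at most $\Lambda$, and they contribute at most $2\Lambda$. Values with $\rho(n)=h$ contribute $O(Th^r)$. Among the rest, at most $1+2^{j/2}$ have count in $(2^{j-1}\Lambda,2^j\Lambda]$, and each of these contributes $O(2^{j(1-r/2)}\Lambda)$. Thus
\[
\E[\Cal_r(T)]=O\Big(Th^r+\Lambda\sum_{j=0}^{\lceil\log_2T\rceil}2^{j(3-r)/2}\Big),
\]
which is $O(Th^3+\Lambda^2)$ for $r=3$ and $O(Th^r+\Lambda)$ for $r>3$. At most $\frac2h$ values are used, so $\sum_t(p_t-\mu_t)^2=O(Th^2+\Lambda^2/h)$. For the stated horizons, Lemma~\ref{lem:minimax} gives $\E[\Cal_r(T)]\le\eps^rT$ and expected total excess loss at most $\eps^2T$.
\end{proof}

\section{Faster Calibration for $r<3$}\label{sec:subcubic}

In this section, we show that a learner with no hint to preserve can beat the rate of Section~\ref{sec:recal} for every $r<3$.

In the \emph{sign-preservation game} on $N$ ordered cells, a pointer repeatedly either stops or selects an empty cell. A labeler may then erase plus signs to the right of that cell and minus signs to its left, and must write a sign in it.

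\begin{proposition}[Theorem 1.3, \cite{DDF25}]\label{prop:spr}
There is an absolute constant $\eta>0$ such that, in the game with $N$ cells and at most $N$ moves, a deterministic labeler can ensure that $O(N^{1-\eta})$ signs remain at the end.
\end{proposition}

\begin{theorem}\label{thm:subcubic}
There is an absolute constant $c>0$ such that $V_r(T)=O(T^{(3-r)/(3+c)})$ for all $2\le r<3$.
\end{theorem}
\begin{proof}
Let $N$ be the least integer with $N^3H\ge T$, where $H:=\lfloor N^{\eta/2}\rfloor$. Split $[0,1]$ into $N$ equal cells. Each cell $i$ has two \emph{accounts} $(i,+)$ and $(i,-)$, whose values $z_{i,+}$ and $z_{i,-}$ are its left and right endpoints. The \emph{balance} of $(i,\sigma)$ is the sum of $\sigma(\mu_t-z_{i,\sigma})$ over the rounds charged to it.

We run $H^2$ copies of the labeler from Proposition~\ref{prop:spr}. When $\mu_t$ lies in cell $i$, our informed rule takes the first step below that applies, breaking ties in a fixed order.
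\begin{enumerate}
\item If some $z\in Z_{t-1}$ has count $n<N^2$ and $|\mu_t-z|\le2n^{-1/2}$, predict $z$.
\item If an account $(i',+)$ with $i'>i$, or $(i',-)$ with $i'<i$, has balance above $1$, predict its value and charge the round to it.
\item If cell $i$ has already had $H^2N^2$ regular rounds, predict the multiple of $\frac1{NH}$ nearest to $\mu_t$.
\item Otherwise the round is \emph{regular}. The regular rounds of a cell form consecutive batches of size $N^2$. In the first round of the $k^{\text{th}}$ batch, select cell $i$ in the $k^{\text{th}}$ game, and let $\sigma$ be the labeler's sign. Each round of that batch predicts $z_{i,\sigma}$ and is charged to $(i,\sigma)$.
\end{enumerate}
Each cell is selected at most once in each game, so Proposition~\ref{prop:spr} applies.

We first bound the balances. They are always nonnegative. Step 2 can only lower them, and a regular round adds at most $\frac1N$. Fix an account $(i,+)$, and let $u$ be the last regular round in a cell to the left of $i$, or $0$ if there is none. The balance is at most $1$ at time $u$, since step 2 did not apply. The final balance is thus at most $1+R_{i,+}/N$, where $R_{i,+}$ counts the regular rounds charged to the account after $u$.

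At most one batch containing such rounds began before $u$. Every other one placed a plus sign that is never erased, because no later move in any game lies to the left of $i$. The symmetric statements hold for $(i,-)$. Therefore
\begin{equation}\label{eq:R}
\sum_{i,\sigma}R_{i,\sigma}\le N^2\left(2N+H^2\cdot O(N^{1-\eta})\right)=O(N^3).
\end{equation}

Next we count values. At most $T/(H^2N^2)\le N/H$ cells reach step 3, so at most $2N+1$ values are used. A value can be opened only in step 3 or 4, and it is then within $\frac1N$ of $\mu_t$. Step 1 did not apply in that round. Hence any two values with final counts at most $n<N^2$ are more than $2n^{-1/2}-\frac1N\ge n^{-1/2}$ apart, and there are at most $1+\sqrt n$ such values. Summing over dyadic ranges of counts below $N^2$, and using $2\le r<3$,
\begin{equation}\label{eq:counts}
\sum_{z\in Z_T}n_T(z)^{1-r/2}\le O(N^{3-r})+(2N+1)N^{2-r}=O(N^{3-r}).
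\end{equation}

Finally, consider a value $z$ with final count $n$. Let $R_z\le n$ be the sum of $R_{i,\sigma}$ over the at most two accounts with value $z$. Split $S_T(z)$ into its noise and the terms $\mu_t-z$ from step 1, from step 3, and from the accounts. On the event in the first part of Lemma~\ref{lem:noise},
\[
|S_T(z)|\le\sqrt{2n\log T}+4\sqrt n+\frac n{NH}+2+\frac{R_z}N.
\]
Since $(R_z/N)^r/n^{r-1}\le R_zN^{-r}$, the bounds \eqref{eq:R} and \eqref{eq:counts} give
\[
\E[\Cal_r(T)]=O\left(N^{3-r}\log^{r/2}T+\frac T{(NH)^r}\right)=O(N^{3-r}\log^{r/2}T).
\]
We have $N=O(T^{1/(3+\eta/2)})$. Lemma~\ref{lem:minimax}, applied with $D=T$, proves the theorem with $c=\frac\eta4$.
\end{proof}

\section{Lower Bound}\label{sec:lower}

In this section, we give one strategy for nature that yields all of our lower bounds on $V_r(T)$. It uses no hints, and the learner may predict arbitrary points of $[0,1]$.

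\begin{construction}\label{con}
Fix integers $K,m,n\ge1$ and a real $B\ge1$, and let $\Delta:=\frac1{4K}$. For $k\in[K]$, split the interval
\[
I_k:=\left[\tfrac14+(2k-1)\Delta,\ \tfrac14+2k\Delta\right)
\]
into $m$ equal windows. Choose one of them, $J_k$, uniformly and independently, and let $\mu_k$ be its midpoint. Nature plays phases $k=1,\dots,K$ in order. In phase $k$ it draws labels from $\Bern(\mu_k)$, until $n$ predictions of that phase have fallen in $J_k$.

Let $\tau$ be the first round $t$ at which $\Cal_r(t)\ge B$, or phase $K$ ends, or $t=T$. If values with positive residual carry at least half of $\Cal_r(\tau)$, then all labels after $\tau$ are $1$. Otherwise they are all $0$.
\end{construction}

A label $1$ cannot reduce the count or the bias of a value with positive residual, and the same holds for a label $0$ and a negative residual. Hence
\begin{equation}\label{eq:freeze}
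\Cal_r(T)\ge\tfrac12\Cal_r(\tau).
\end{equation}

Let $t_0:=0$, and let $t_k$ be the last round of phase $k$, or $\tau$ if that phase is not completed. For $A\subseteq[0,1]$, write $n_t(A):=\sum_{z\in A}n_t(z)$ and $\|S_t\|_A:=\sum_{z\in A}|S_t(z)|$. For $t\le\tau$ we have $\Cal_r(t)\le B+1\le2B$, so H\"older's inequality gives
\begin{equation}\label{eq:holder}
\|S_t\|_A\le(2B)^{1/r}\,n_t(A)^{1-1/r}.
\end{equation}

\subsection{Controlling the windows}

We show that a learner with small error can neither avoid the windows for long nor use them much in advance.

\begin{lemma}\label{lem:time}
There is a constant $C$, depending only on $r$, such that $\Pr[\tau=T]\le\frac18$ whenever
\begin{equation}\label{eq:horizon}
T\ge C\left(Kn+Bm^rK^{r+1}+BK^{2r}\right).
\end{equation}
\end{lemma}
\begin{proof}
In phase $k$, the label has mean $\mu_k$ given the windows, the history and the current prediction. So for any fixed interval $A$, \eqref{eq:holder} gives
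\begin{align*}
\E\Big[\sum_{t_{k-1}<t\le t_k,\ p_t\in A}|\mu_k-p_t|\Big]
&=\E\Big[\sum_{z\in A}\mathrm{sign}(\mu_k-z)\big(S_{t_k}(z)-S_{t_{k-1}}(z)\big)\Big]\\
&\le2(2B)^{1/r}\,\E\big[n_\tau(A)^{1-1/r}\big].
\end{align*}
Let $I_k'$ be $I_k$ extended by $\frac\Delta2$ on each side. These intervals are disjoint, so concavity gives $\sum_kn_\tau(I_k')^{1-1/r}\le K^{1/r}T^{1-1/r}$.

At most $n$ predictions of phase $k$ lie in $J_k$. Those in $I_k'\setminus J_k$ have $|\mu_k-p_t|\ge\frac\Delta{2m}$, and we count them by taking $A=I_k'$. Those outside $I_k'$ have $|\mu_k-p_t|\ge\frac\Delta2$, and we count them by taking $A=[0,1]$. Summing over $k$,
\[
\E[\tau]\le Kn+16\left(mK^{1+1/r}+K^2\right)(2B)^{1/r}T^{1-1/r}.
\]
Under \eqref{eq:horizon} this is at most $\frac T8$, and Markov's inequality finishes the proof.
\end{proof}

\begin{lemma}\label{lem:advance}
For each $k\in[K]$,
\[
\E[n_{t_{k-1}}(J_k)]\le\frac{2B}{m\Delta^r},\qquad
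\E\big[\|S_{t_{k-1}}\|_{J_k}\big]\le\frac{2B}{m\Delta^{r-1}}.
\]
\end{lemma}
\begin{proof}
Let $a:=\E[n_{t_{k-1}}(I_k)]$ and $b:=\E[\|S_{t_{k-1}}\|_{I_k}]$. Before phase $k$, every label mean is at least $\Delta$ below every point of $I_k$. The expected total residual in $I_k$ is then at most $-\Delta a$. With \eqref{eq:holder} and Jensen's inequality, this gives
\[
\Delta a\le b\le(2B)^{1/r}a^{1-1/r}.
\]
Thus $a\le2B\Delta^{-r}$ and $b\le2B\Delta^{1-r}$. The window $J_k$ is independent of the play through round $t_{k-1}$, so in expectation it receives a $\frac1m$ share of each quantity.
\end{proof}

\subsection{Main result}

\begin{theorem}\label{thm:lb}
Fix $r\ge1$. For all sufficiently large $T$ and each bound below, nature has a strategy under which every learner satisfies that bound with probability at least $\frac12$:
\begin{enumerate}
\item $\Cal_r(T)=\Omega(\log T)$;
\item $\Cal_r(T)=\Omega(T^{(3-r)/(r+4)})$, if $r<3$;
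\item $\Cal_r(T)=\Omega(T^{1/5})$, if $r=2$.
\end{enumerate}
\end{theorem}
\begin{proof}
In each case we specify $m,n,B$ as functions of $K$, and take the largest $K$ satisfying \eqref{eq:horizon}. By \eqref{eq:freeze}, it suffices to show $\Pr[\Cal_r(\tau)\ge B]\ge\frac12$.

For the analysis, give each phase $k$ a \emph{tape} of $n$ independent $\Bern(\mu_k)$ bits. When a prediction of phase $k$ falls in $J_k$, take the label to be the next unread bit of this tape. That bit has law $\Bern(\mu_k)$ given the windows and all play so far, so the law of the transcript is unchanged. The pairs $(J_k,\text{tape }k)$ are independent across $k$.

\textbf{The logarithmic bound.} Let $n:=\lfloor\frac14\log_2K\rfloor$, $B:=4^{-r}n$ and $m:=\lceil16BK\Delta^{-r}\rceil$. The right side of \eqref{eq:horizon} is bounded by a polynomial in $K$, so $B=\Omega(\log T)$.

Each tape consists entirely of ones with probability at least $4^{-n}\ge K^{-1/2}$. So for large $K$, some tape does with probability at least $\frac78$. By Lemma~\ref{lem:advance}, with probability at least $\frac78$ we have $n_{t_{k-1}}(J_k)=0$ for all $k$. By Lemma~\ref{lem:time}, $\tau<T$ with probability at least $\frac78$.

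Suppose these three events occur and $\Cal_r(\tau)<B$. Then all phases were completed. At the end of a phase $k$ whose tape is all ones, $J_k$ holds $n$ predictions, and all of its used values have bias at least $\frac14$. Hence $\Cal_r(t_k)\ge B$, which forces $\tau=t_k$, a contradiction.

\textbf{The polynomial bounds.} Let $\rho>0$ and $m$ satisfy
\begin{equation}\label{eq:params}
\frac\Delta m\le\rho\le\Delta,\qquad m\ge K\left(\frac\rho\Delta\right)^{r-1},
\end{equation}
and let $n:=\lceil\rho^{-2}\rceil$. Call tape $k$ \emph{high} if its average is at least $\mu_k+2\rho$. Since $\mu_k\in[\frac14,\frac34]$, the Berry--Esseen theorem shows that for large $K$ each tape is high with probability at least an absolute constant $c_0>0$. So with probability at least $\frac78$, at least $c_0K/2$ tapes are high. Set
\[
B:=\frac{c_0K\rho^{r-2}}{64r},
\]
which exceeds $1$ for large $K$ under both parameter choices made below.

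Suppose for contradiction that $\Pr[\Cal_r(\tau)\ge B]<\frac12$. Let $G_k$ be the event that phase $k$ is completed and its tape is high. By Lemma~\ref{lem:time}, with probability at least $\frac14$ all phases are completed and at least $c_0K/2$ tapes are high. Thus
\begin{equation}\label{eq:many}
\sum_{k\in[K]}\Pr[G_k]\ge\frac{c_0K}8.
\end{equation}
The tangent to $|b|^r$ at $b=\rho$ gives $|b|^r\ge r\rho^{r-1}b-(r-1)\rho^r$. The values in $J_k$ therefore contribute to $\Cal_r(t)$ at least
\[
\Phi_k(t):=\sum_{s\le t:\ p_s\in J_k}\left(r\rho^{r-1}(y_s-p_s)-(r-1)\rho^r\right).
\]
We follow $\Phi_k$ before, during and after phase $k$.

Before the phase, Lemma~\ref{lem:advance} and \eqref{eq:params} give
\[
\E\big[|\Phi_k(t_{k-1})|\big]\le\frac{2B}m\left(r\Big(\frac\rho\Delta\Big)^{r-1}+(r-1)\Big(\frac\rho\Delta\Big)^r\right)\le\frac{4rB}K.
\]
During the phase, predictions in $J_k$ are within $\rho$ of $\mu_k$. On $G_k$, the terms $y_s-p_s$ in the window then sum to at least $\rho n$, so
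\[
\Phi_k(t_k)-\Phi_k(t_{k-1})\ge\rho^rn\ge\rho^{r-2}.
\]
After the phase and up to $\tau$, every label mean is at least $\Delta\ge\rho$ above every point of $J_k$. The increments of $\Phi_k$ thus have nonnegative conditional mean. The event $G_k$ is determined by the windows and the transcript through $t_k$, so $\E[\mathbb I_{G_k}\Phi_k(\tau)]\ge\E[\mathbb I_{G_k}\Phi_k(t_k)]$.

The windows are disjoint. Combining the three estimates with \eqref{eq:many},
\[
2B\ge\E[\Cal_r(\tau)]\ge\sum_{k\in[K]}\E[\mathbb I_{G_k}\Phi_k(\tau)]\ge\frac{c_0K\rho^{r-2}}8-4rB=4rB,
\]
which is a contradiction.

It remains to choose $\rho$ and $m$. For $r<3$, take $\rho=\Delta$ and $m=K$. Then $B=\Theta(K^{3-r})$ and the right side of \eqref{eq:horizon} is $\Theta(K^{r+4})$, which gives the second bound. For $r=2$, take $\rho=\Delta/\sqrt K$ and $m=\lceil\sqrt K\rceil$. Then $B=\Theta(K)$, $n=\Theta(K^3)$, and the right side of \eqref{eq:horizon} is $\Theta(K^5)$, which gives the third.
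\end{proof}

\begin{corollary}\label{cor:horizons}
The bounds in Table~\ref{tab:T} hold as $\eps\to0$. In addition, $\Tcal_2(\eps)=\Omega(\eps^{-5/2})$.
\end{corollary}
\begin{proof}
For $r\ge3$, Theorem~\ref{thm:cubic} with Jensen's inequality and Theorem~\ref{thm:lb} show that the minimax value of $\E[\calK_r]$ is $\Theta((\frac{\log T}T)^{1/r})$. This determines $\Tcal_r$, which is also a lower bound on $\Trec_r$. For $r=2$, Theorem~\ref{thm:lb} gives $\E[\calK_2]=\Omega(T^{-2/5})$.

For $2\le r<3$, Theorem~\ref{thm:subcubic} gives $\Tcal_r(\eps)=O(\eps^{-3+c_r})$ with $c_r=\frac{c(3-r)}{r+c}$. The case $r<2$ follows from $\calK_r\le\calK_2$.

The upper bounds on $\Trec_r$ are Theorem~\ref{thm:recal}. Finally, Section 8 of \cite{HTY26} shows that $(\eps,\eps^2)$-$\calK_1$-recalibration under the squared loss requires $T=\Omega(\eps^{-3})$. This bound applies to every $r$, because $\calK_1\le\calK_r$.
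\end{proof}

\end{document}
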